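\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\title{Limits of deterministic acceleration on time-varying functions with few distinct objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-order methods for an objective that switches arbitrarily among $M$ smooth strongly convex functions with condition number $\kappa$, a common minimizer and a common minimum value. The method is deterministic, the dimension is unrestricted, and the index of the active function is revealed only after the query. Nesterov's method is known to remain accelerated when changes are rare. We show that a small number of distinct objectives is no substitute for rare changes. For large $\kappa$ and small $\eps$, two objectives force $\Omega(\sqrt{\kappa\log\kappa}\,\log(1/\eps))$ queries. Any fixed $M\ge10$ forces the exponent of $\kappa$ up to at least $M/(M+3\log_2M)>1/2$, and $O(\log\kappa/\log\log\kappa)$ objectives make gradient descent optimal up to a constant factor. We also give a method that uses $O(M\kappa^{1-1/(8M)}\log^2\kappa\,\log(\kappa/\eps))$ queries, with no claim on its computational cost. Hence the number of objectives at which acceleration disappears completely is $\Theta(\log\kappa/\log\log\kappa)$.
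\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} links or machines fail, the function that an optimization method sees can change from one iteration to the next, even though the solution stays in place. For example, let $M$ machines hold losses that are all minimized by the same vector of parameters. A coordinator broadcasts a point and receives a gradient from whichever machine happens to be reachable. Every machine alone could guide the coordinator to the solution at an accelerated rate, but the coordinator does not know in advance which one will answer.

Rogozin, Uribe, Gasnikov, Malkovsky and Nedi\'c \cite{rog} based their study of time-varying graphs on such a model: a sequence of $\mu$-strongly convex, $L$-smooth functions with a common minimizer and a common minimum value. With $\kappa=L/\mu$, they showed that gradient descent keeps its complexity $O(\kappa\log(1/\eps))$ under arbitrary changes. For Nesterov's method they proved an error bound proportional to $\kappa^m(1-1/\sqrt\kappa)^N$ after $N$ steps with $m$ changes. This gives acceleration when the fraction of steps with a change is a small multiple of $1/(\sqrt\kappa\log\kappa)$.

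Later work has concentrated on communication over graphs. Arbitrary changes rule out the network acceleration that is available on fixed graphs \cite{sca,kov}, even if only two edges change per round \cite{met}, while slow drift or well-separated, detected changes preserve it \cite{dvi}. For general functions, acceleration is impossible when the answers at different points are tied together only through the minimizer \cite{gui}, and for single-sample stochastic optimization under interpolation \cite{woo}. On the other hand, it is possible for a convex function made of a few unknown smooth pieces \cite{lin}.

In this paper, we ask whether the number of \emph{changes} in the analysis of \cite{rog} can be replaced by the number of \emph{distinct objectives}. The experiments of \cite{rog} suggest this question, since the accelerated method diverges there on a network that only alternates between two graphs. There are reasons to expect that a better method would retain the rate $\sqrt\kappa$. One of $M$ objectives answers at least a fraction $1/M$ of all queries, and for quadratics $O(M^3\sqrt\kappa\log(\kappa/\eps))$ queries do suffice (Section~\ref{sec:disc}).

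Our main contribution is a negative answer for deterministic methods in unrestricted dimension. The rate $\sqrt\kappa$ fails for two objectives, and it fails by a power of $\kappa$ for ten. For large fixed $M$, the optimal exponent of $\kappa$ lies between $1-O(\log M/M)$ and $1-1/(8M)$. Gradient descent becomes optimal when $M$ reaches the order $\log\kappa/\log\log\kappa$, and not before. These results concern the model of time-varying functions in \cite[Sec.~III]{rog}. We do not claim that the hard functions are dual functions of graphs.

The paper is organized as follows. Section~\ref{sec:prob} describes the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents a method that improves on gradient descent and locates the threshold. Section~\ref{sec:disc} compares the results with other methods and models, and Section~\ref{sec:concl} lists open questions. Two proofs are deferred to the appendices.

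\section{Problem statement}\label{sec:prob}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth if, for all $x,y$,
\[
\tfrac{\mu}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac{L}{2}\|y-x\|^2 .
\]
We use two known facts.

\begin{lemma}[Moreau envelope, {\cite[Ch.~12]{bau}}]\label{lem:moreau}
If $\varphi:\RR^d\to\RR$ is convex, then $g(x)=\min_u\{\varphi(u)+\|u-x\|^2\}$ is convex and $2$-smooth. Its gradient is $2(x-u(x))$, where $u(x)$ is the unique minimizer.
\end{lemma}

\begin{lemma}[Gr\"unbaum's inequality, {\cite[Lemma~5.12]{lov}}]\label{lem:grun}
Under a log-concave probability density, every halfspace that contains the mean has probability at least $1/e$.
\end{lemma}

\subsection{Switching among $M$ objectives}

\begin{assumption}\label{as:main}
The functions $f_1,\dots,f_M:\RR^d\to\RR$ are $\mu$-strongly convex and $L$-smooth. They have a common minimizer $x^*$ and a common minimum value $f^*$.
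\end{assumption}

A method is given $M,\mu,L$, a point $x_0$ and a bound $R\ge\|x_0-x^*\|$. At step $t=1,2,\dots$ it chooses a query $x_t$ as an arbitrary deterministic function of the previous answers. It then receives
\[
\sigma_t,\qquad f_{\sigma_t}(x_t),\qquad\nabla f_{\sigma_t}(x_t).
\]
The sequence $\sigma_t\in\{1,\dots,M\}$ is arbitrary and is not known in advance. We also call the indices \emph{colors}.

\begin{definition}
The complexity $N_M(\kappa,\eps)$ is the least $N$ with the following property. In every dimension, some method makes at most $N$ queries and returns $\hat x$ with $\|\hat x-x^*\|\le\eps R$, for every family satisfying Assumption~\ref{as:main} and every sequence $(\sigma_t)$.
\end{definition}

By translation and scaling, this quantity depends on $\mu,L,x_0,R$ only through $\kappa=L/\mu$. A gradient step of length $2/(L+\mu)$ on any $f_\sigma$ contracts the distance to $x^*$ by the factor $(\kappa-1)/(\kappa+1)$ \cite{nes}. Therefore, as observed in \cite{rog},
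\begin{equation}\label{eq:gd}
N_M(\kappa,\eps)\le\lceil\kappa\ln(1/\eps)\rceil\qquad\text{for all }M .
\end{equation}

\section{Lower bounds for first-order methods on time-varying functions}\label{sec:lower}

In this section, we show that few objectives suffice to approach \eqref{eq:gd}.

\begin{theorem}\label{th:lower}
There are absolute constants $c,\kappa_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\kappa\ge\kappa_0$, $M!\ge\kappa^2$ and $\eps\le2^{-15}$, then
\[
N_M(\kappa,\eps)\ge c\,\kappa\ln(1/\eps).
\]
\item[(b)] If $M\ge8$, $\kappa\ge192M^2$ and $\eps\le(2M+2)^{-3}$, then
\[
N_M(\kappa,\eps)\ge\frac{c}{M^2\ln M}\;\kappa^{\frac{M}{M+3\log_2M}}\,\ln(1/\eps).
\]
The exponent exceeds $1/2$ for all $M\ge10$.
\item[(c)] For every $M\ge2$ there are $c_M,\kappa_M>0$ such that, for $\kappa\ge\kappa_M$ and $\eps\le2^{-15}$,
\[
N_M(\kappa,\eps)\ge c_M\sqrt\kappa\,(\ln\kappa)^{(M-1)/2}\ln(1/\eps).
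\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{th:lower} after three lemmas. The first reduces it to a combinatorial construction, and the other two provide constructions.

\subsection{Colored systems of cuts}

Classical lower bounds use a maximum of pieces, each of which introduces one new coordinate \cite{ny}, and smooth it by infimal convolution \cite{guz}. At every query, a known piece must exceed all future pieces by a margin. With several objectives, the known piece only has to exceed the future pieces \emph{of its own color}.

\begin{definition}\label{def:sys}
Let $\eta>0$ and $\beta\ge1$. An \emph{$(n,\eta,\beta)$-system} consists of a vector $h\in\RR^n$ and convex $1$-Lipschitz functions $c_1,\dots,c_n:\RR^n\to\RR$, called cuts. Each cut has a color, and the following conditions hold.
\begin{enumerate}
\item[(i)] The cut $c_k$ depends only on $x_1,\dots,x_k$, and it satisfies $c_k(h)\le0$ and $c_k(0)\le\beta\eta$.
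\item[(ii)] For every $m\le n$ and every $x$ with $x_m=\dots=x_n=0$, there is $k\le m$ such that $c_k(x)\ge\eta+1$, and $c_k(x)\ge c_j(x)+2$ for all $j>m$ of the same color as $k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:red}
Suppose that there is an $(n,\eta,\beta)$-system with at most $M$ colors and $12\|h\|^2/\eta\le\kappa$. Then, for $\eps\le(2\beta)^{-3}$,
\[
N_M(\kappa,\eps)\ge\frac{n\ln(1/\eps)}{3\ln(2\beta)} .
\]
\end{lemma}

The proof of Lemma~\ref{lem:red} is given in Appendix~\ref{app:red}.

In both constructions the coordinates are the nodes of a tree, and they are discovered in depth-first order. The root carries a positive constant, and the node about to be discovered carries zero. Hence any query drops along some edge of the path between them. The cut of that edge answers the query, and it involves at most one new coordinate. The gain over a chain is that the tree has many nodes but short paths.

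\subsection{One color for each level}

Fix $D\ge2$ and positive integers $B_0,\dots,B_{D-1}$. For $0\le l\le D$, put
\[
\Lambda_l=2(l+1)^2,\qquad Q_l=\prod_{i<l}B_i,\qquad W_l=\max_{1\le i\le\min\{l,D-1\}}\Lambda_i^{B_i},
\]
where $Q_0=W_0=1$.

\begin{lemma}\label{lem:tree}
There is an $(n,B_0,16)$-system with $D$ colors, $n\ge Q_D$, and
\begin{equation}\label{eq:cost}
\frac{12\|h\|^2}{\eta}=12288\,B_0\,Q_D\sum_{l=0}^{D}\frac{W_l^2}{Q_l}.
\end{equation}
\end{lemma}

\begin{proof}
Take a tree whose root is at level $D+1$. The root has one child, called the stem. For $0\le l<D$, every node at level $l+1$ has $B_l$ children. Level $l\le D$ then has $Q_D/Q_l$ nodes. Number the nodes other than the root by $1,\dots,n$ in depth-first preorder. Color the nodes by their level modulo $D$, so that the stem shares its color with the leaves.

For a node $k$ at level $l$, set $h_k=32B_0W_l$ and $t_k=x_k/h_k$. With $\eta=B_0$ this gives \eqref{eq:cost}. Set $t_{\rm root}=1$. If $k$ is the $b$-th child of its parent, define
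\[
c_k(x)=w_k\,(t_{{\rm parent}(k)}-t_k),\qquad
w_k=\begin{cases}
8(2B_0-b),&l=0,\\
8B_0\,\Lambda_l^{B_l-b+1},&1\le l<D,\\
16B_0,&l=D.
\end{cases}
\]
Since $w_k\le h_k/2$ and $W_l$ is nondecreasing, the cuts are $1$-Lipschitz. They satisfy $c_k(h)=0$ and $c_k(0)\le16B_0$, so (i) holds.

To verify (ii), let $m$ be at level $l_0$. For $l\ge l_0$, let $T_l$ be the value of $t$ at level $l$ on the path from $m$ to the root. Thus $T_{l_0}=0$ and $T_{D+1}=1$. Define the thresholds $\tau_l=l/(2l+2)$ for $l\le D$ and $\tau_{D+1}=1$. Let $i\ge l_0$ be the least index with $T_{i+1}\ge\tau_{i+1}$. Then $T_i\le\tau_i$ and $T_{i+1}\ge1/4$. Let $k\le m$ be the node of the path at level $i$.

A node $j>m$ has $t_j=0$. Either its parent has a number at least $m$, in which case $c_j(x)=0$, or $j$ is a later sibling of a node on the path. We distinguish three cases.

1) If $i=0$, then $k=m$ and $c_k(x)=w_kT_1\ge2B_0$. This exceeds the cuts of the later siblings of $k$ by at least $8T_1\ge2$.

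2) If $1\le i<D$, then $\tau_i/\tau_{i+1}=1-2/\Lambda_i$, so $T_{i+1}-T_i\ge2T_{i+1}/\Lambda_i$. Put $Z=w_kT_{i+1}/\Lambda_i\ge2B_0$. Then $c_k(x)\ge2Z$, and the cuts of the later siblings of $k$ are at most $Z$.

3) If $i=D$, then $c_k(x)\ge8B_0$. A future cut of this color can be nonzero only if $m$ is a leaf and the cut belongs to a sibling of $m$. In that case $T_1<1/4$, so the cut is at most $4B_0$.

In all cases $c_k(x)\ge2B_0\ge\eta+1\ge2$, and (ii) follows.
\end{proof}

\subsection{Reusing colors}

For a polynomial loss with fixed $M$, the tree must have many more levels than there are colors. We use the binary indexed tree \cite{fen} and repeat the colors with period $M$. A cut now competes with future cuts of its color at other levels. We add the contributions of the higher levels to the cut itself, and we make those of the lower levels small.

\begin{lemma}\label{lem:fen}
Let $M\ge8$, $r=M^{1/M}$ and $D\ge0$. For some $\eta$, there is a $(2^D,\eta,M+1)$-system with at most $M$ colors and $12\|h\|^2/\eta\le192M^2(2r^3)^D$.
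\end{lemma}

\begin{proof}
Index the coordinates and the cuts by $k=2^D,\dots,2^{D+1}-1$. Put
\[
\omega_l=r^{-l},\qquad\tau_l=4Mr^{2l},\qquad h=(\tau_{D+1},\dots,\tau_{D+1}),\qquad\eta=\tfrac12\omega_{D+M}\tau_{D+1}.
\]
Within this proof, $x_0$ denotes the constant $\tau_{D+1}$. Write $[k]_l=2^l\lfloor k/2^l\rfloor$, and let $v(k)$ be the position of the lowest nonzero bit of $k$. The color of $k$ is $v(k)$ modulo $M$. Let $P(k)$ consist of $v(k)$ and of all $l$ such that $v(k)<l\le D$, $l\equiv v(k)\pmod M$, and bit $l$ of $k$ is zero. Define
\[
2c_k(x)=\omega_{D+M}(x_0-x_k)+\sum_{l\in P(k)}\omega_l\big(x_{[k]_{l+1}}-x_k\big)_+ .
\]
Let $i=v(k)$. The first index above $D$ that is congruent to $i$ is at most $D+M$. Since $r^M=M$, this gives
\begin{equation}\label{eq:weights}
\omega_{D+M}+\sum_{l\in P(k),\,l>i}\omega_l\le\frac{\omega_i}{M-1}.
\end{equation}
The Lipschitz constant of $c_k$ is therefore at most $M/(\sqrt2(M-1))\le1$. Also $c_k(h)=0$. The value $c_k(0)$ is $(M+1)\eta$ for $k=2^D$ and $\eta$ otherwise. So (i) holds.

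To verify (ii), put $T_l=x_{[m]_l}$, so that $T_0=0$ and $T_{D+1}=\tau_{D+1}$. Let $i\ge0$ be the least index with $T_{i+1}\ge\tau_{i+1}$. Then $T_l<\tau_l$ for all $l\le i$. In particular $T_i\ne T_{i+1}$, so bit $i$ of $m$ is one. Take $k=[m]_i$, for which $v(k)=i$, and put
\[
Z=2\eta+\sum_{l\in P(k),\,l>i}\omega_l\,(T_{l+1})_+ .
\]
Since $x_k=T_i<\tau_i$, inequality \eqref{eq:weights} gives
\begin{equation}\label{eq:ck}
2c_k(x)\ge Z+\omega_i\tau_i\Big(r^2-1-\frac1{M-1}\Big).
\end{equation}

Now let $j>m$ have the color of $k$. Then $x_j=0$, and the term $l\in P(j)$ of $c_j(x)$ can be nonzero only if $[j]_{l+1}<m$. In that case $[j]_{l+1}<m<j\le[j]_{l+1}+2^l$. Hence $[j]_{l+1}=[m]_{l+1}$ and bit $l$ of $m$ is zero, so $l\ne i$. If $l>i$, then $l\in P(k)$ and the term appears in $Z$. If $l<i$, then $l\in\{i-M,i-2M,\dots\}$ and the term is at most $\omega_l\tau_{l+1}$. Summing the geometric series, we obtain
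\begin{equation}\label{eq:cj}
2c_j(x)\le Z+\omega_i\tau_i\,\frac{r^2}{M-1}.
\end{equation}

The right-hand sides of \eqref{eq:ck} and \eqref{eq:cj} differ by $\omega_i\tau_i((M-2)r^2-M)/(M-1)$. From $r^2\ge1+2\ln M/M$ and $M\ge8$ we get
\[
(M-2)r^2-M\ge2(1-2/M)\ln M-2\ge1 .
\]
As $\omega_i\tau_i\ge4M$, the difference is at least $4$. This proves $c_k(x)\ge c_j(x)+2$. It also proves $c_k(x)\ge Z/2+2\ge\eta+2$, so (ii) holds. Finally, $12\|h\|^2/\eta=96M^2r^2(2r^3)^D$ and $r^2\le2$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) In Lemma~\ref{lem:tree} take $B_0=1$, and for $1\le l<D$ let $B_l$ be a power of two in $[2,2\sqrt{l+1}]$. Then $Q_l\ge2^{l-1}$ and $W_l\le\Lambda_l^{2\sqrt{l+1}}$. So the sum in \eqref{eq:cost} is at most an absolute constant $C_0\ge1$.

The largest admissible $B_l$ exceeds $\sqrt{l+1}$. By choosing the $B_l$ greedily, we can therefore make $Q_D$ equal to any power of two in $[2,\sqrt{M!}\,]$ with $D\le M$. Take the largest power of two that is at most $\kappa/(12288C_0)$, and apply Lemma~\ref{lem:red}.

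(b) In Lemma~\ref{lem:fen} take the largest $D$ with $192M^2(2r^3)^D\le\kappa$. Since $1/\log_2(2r^3)=M/(M+3\log_2M)$, we have
\[
2^D\ge\frac{\kappa^{M/(M+3\log_2M)}}{384M^2}.
\]
Lemma~\ref{lem:red} gives the claim.

(c) In Lemma~\ref{lem:tree} take $D=M$ and
\[
B_1=\dots=B_{M-1}=B=\Big\lfloor\frac{\ln\kappa}{8\ln(2M^2)}\Big\rfloor,\qquad
B_0=\Big\lfloor\sqrt{\frac{\kappa}{24576\,B^{M-1}}}\Big\rfloor .
\]
Then $W_l^2\le\kappa^{1/4}$. For large $\kappa$, the sum in \eqref{eq:cost} is at most $1+M\kappa^{1/4}/B_0\le2$, so \eqref{eq:cost} is at most $\kappa$. Apply Lemma~\ref{lem:red} with $n\ge B_0B^{M-1}$.
\end{proof}

\section{A partially accelerated method for time-varying functions}\label{sec:upper}

In this section, we show that the number of objectives in Theorem~\ref{th:lower}(a) has the right order.

\begin{theorem}\label{th:upper}
There are absolute constants $C,\kappa_0$ such that, for all $M\ge1$, $\kappa\ge\kappa_0$ and $\eps\le1/2$,
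\[
N_M(\kappa,\eps)\le C\,M\,\kappa^{1-\frac1{8M}}\,\ln^2\kappa\;\ln(\kappa/\eps).
\]
\end{theorem}

The outer loop is a level method \cite{lnn}, and the basic step is that of accelerated level methods \cite{lan}. Such a step improves only the objective that answered. We use a fixed-point argument to find steps for different objectives that can be merged. Merging requires these steps to have almost the same target. We arrange this by combining central cuts \cite{ny} with space dilation \cite{shor}.

\subsection{The level test}

Put $K=8\kappa$. In a \emph{level test}, the $f_\sigma$ are convex and $K$-smooth. They have a common minimizer with $\|x^*\|\le1$ and a common minimum value $f^*\in[0,4]$. The test must either return $y$ with $f_\sigma(y)\le3$ for some $\sigma$, or correctly report that $f^*>1$. We use the parameters
\[
q=\lfloor K^{\frac1{8M}}\rfloor-1,\quad
\delta=\frac{2\ln K}{q},\quad
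\theta=24M\delta,\quad
\rho^2=K^{-3/4},\quad
\zeta^2=\frac{\rho^2}{4\ln K},\quad
m=\lceil960MK^{1/4}\rceil .
\]
If $q<48M\ln K$, then Theorem~\ref{th:upper} follows from \eqref{eq:gd}. So we assume that $q\ge48M\ln K$ and that $K$ exceeds a large absolute constant. Let $\Gamma=\{0,\dots,q\}^M$ and $G=|\Gamma|$. Then
\begin{equation}\label{eq:par}
M\le\ln K,\qquad G\le K^{1/8},\qquad K^{-1/8}\le\delta\le\theta\le1 .
\end{equation}
For $p\in\Gamma$, define $\lambda(p)=(e^{-\delta p_\sigma})_{\sigma=1}^M$ and the nonempty set $S(p)=\{\sigma:p_\sigma-\min_{\sigma'}p_{\sigma'}<q\}$. The next lemma is a variant of Sperner's lemma.

\begin{lemma}\label{lem:sperner}
For every coloring of $\Gamma$ by $\{1,\dots,M\}$, there is $p\in\Gamma$ such that each $\sigma\in S(p)$ is the color of some $p^\sigma\in\Gamma$ with $\|p^\sigma-p\|_\infty\le1$.
\end{lemma}

\begin{proof}
Let $\pi_\sigma$ be the piecewise multilinear extension to $[0,q]^M$ of the indicator of color $\sigma$. Then $\sum_\sigma\pi_\sigma=1$. Consider the map that sends $\xi$ to the projection of $(\xi_\sigma+1/M-\pi_\sigma(\xi))_\sigma$ onto the cube. By Brouwer's theorem it has a fixed point $\xi$. Put $p=\lfloor\xi\rfloor$.

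Suppose that color $\sigma$ does not occur within distance one of $p$. Then $\pi_\sigma(\xi)=0$, which forces $\xi_\sigma=q$. Moreover, some $\sigma'$ has $\pi_{\sigma'}(\xi)>1/M$, which forces $\xi_{\sigma'}=0$. Hence $\sigma\notin S(p)$.
\end{proof}

\subsection{Algorithm and analysis}

The test maintains three objects.
\begin{itemize}
\item A list of points $y$, each with a vector $v(y)\in\RR^M$ such that $f_\sigma(y)\le v_\sigma(y)$ for all $\sigma$. Initially the list contains $y=0$ with $v(0)=(5K,\dots,5K)$. We put $\Psi(p)=\min_y\langle\lambda(p),v(y)\rangle$ and let $y_p$ attain the minimum.
\item A polyhedron $\mathcal P$, initially $\RR^d$.
\item A matrix $H$, initially $I$. It defines the norm $|u|_H=\langle H^{-1}u,u\rangle^{1/2}$.
\end{itemize}
Let $\gamma$ be the Gaussian measure $\mathcal N(0,\zeta^2I)$. All queries are made by Algorithm~\ref{alg:scan}.

\begin{algorithm}[ht]
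\caption{One scan}\label{alg:scan}
\begin{algorithmic}[1]
\STATE Let $c$ be the mean of $\gamma$ conditioned on $\mathcal P$. Set $z=c$ and $E=0$.
\FOR{each $p\in\Gamma$}
\REPEAT
\STATE Query $(1-\theta)y_p+\theta z$. Let $\sigma$ be the index received, and let $\ell$ be the linearization of $f_\sigma$ at the query.
\STATE Let $z'$ be the $|\cdot|_H$-projection of $z$ onto $\{\ell\le1\}$. Set $a=|z'-z|_H^2$, $E\leftarrow E+a$, $z\leftarrow z'$.
\IF{$E+|z-c|_H^2>4\rho^2$}
\STATE Intersect $\mathcal P$ with $\{x:\langle H^{-1}(z-c),x-c\rangle\ge0\}$ and \emph{abort} the scan.
\ENDIF
\UNTIL{$a\le2/(K\theta)$}
\STATE Give $p$ the color $\sigma$ and set $\Delta_p=z-c$.
\ENDFOR
\STATE \emph{Select} $p$ and $(p^\sigma)_{\sigma\in S(p)}$ by Lemma~\ref{lem:sperner}.
\STATE Set $H\leftarrow H-(40M\rho^2)^{-1}\sum_{\sigma\in S(p)}\Delta_{p^\sigma}\Delta_{p^\sigma}^{T}$. The scan is \emph{complete}.
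\end{algorithmic}
\end{algorithm}

The test proceeds in rounds. A \emph{round} runs scans until some $p$ has been selected by $m$ complete scans of that round. Write $S=S(p)$ and $\alpha=\theta/|S|$. For $\sigma\in S$, let $\bar c$, $\bar y^\sigma$, $\bar v^\sigma$ and $\bar\Delta^\sigma$ be the averages of $c$, $y_{p^\sigma}$, $v(y_{p^\sigma})$ and $\Delta_{p^\sigma}$ over these $m$ scans. Let $\bar y$ and $\bar v$ be the averages of $\bar y^\sigma$ and $\bar v^\sigma$ over $\sigma\in S$. The round adds to the list
\begin{equation}\label{eq:new}
y^+=(1-\alpha)\bar y+\alpha\bar c,\qquad
v_\sigma(y^+)=\begin{cases}e^{-4\delta}\bar v_\sigma,&\sigma\in S,\\5K,&\sigma\notin S.\end{cases}
\end{equation}
If some $v_\sigma(y^+)\le3$, the test returns $y^+$. The test reports $f^*>1$ as soon as one of the following happens: a set $\{\ell\le1\}$ is empty, line~1 gives $\|c\|>2$, or more than $5/\zeta^2$ scans have been aborted in total.

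We first show that the displacements $\Delta$ nearly cancel on average.

\begin{lemma}\label{lem:H}
After $J$ complete scans, $0\prec H\preceq I$ and $\det H\ge(9/10)^J$. Moreover, $\|\bar\Delta^\sigma\|^2\le1/(24K)$ in every round.
\end{lemma}

\begin{proof}
In a complete scan, $|\Delta_p|_H^2\le4\rho^2$ for all $p$. Hence the update has the form $H\leftarrow H^{1/2}(I-X)H^{1/2}$ with $X\succeq0$ and $\operatorname{tr}X\le1/10$. This gives the first two claims.

Since $H$ stays positive definite, the sum of $\Delta\Delta^T$ over all vectors ever used in its updates is at most $40M\rho^2I$. By the Cauchy--Schwarz inequality, an average of $m$ of these vectors has squared norm at most $40M\rho^2/m\le1/(24K)$.
\end{proof}

The next lemma shows that every round makes progress.

\begin{lemma}\label{lem:round}
The bounds in \eqref{eq:new} are valid, and the round multiplies $\Psi(p)$ by at most $e^{-\delta}$. The test performs at most $K^{3/4}$ complete scans.
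\end{lemma}

\begin{proof}
Every listed point is a convex combination of $0$ and of points $c$, so its norm is at most $2$. At such a point every $f_\sigma$ is at most $4+9K/2\le5K$. This settles the colors outside $S$.

Let $\sigma\in S$, and consider the last query at $p^\sigma$ in one of the $m$ scans. We have $\ell(y_{p^\sigma})\le v_\sigma(y_{p^\sigma})$, $\ell(z')\le1$ and $\|z'-z\|^2\le a\le2/(K\theta)$. Smoothness gives
\[
f_\sigma\big((1-\theta)y_{p^\sigma}+\theta z'\big)\le(1-\theta)v_\sigma(y_{p^\sigma})+2\theta .
\]
By averaging, the point $w=(1-\theta)\bar y^\sigma+\theta(\bar c+\bar\Delta^\sigma)$ satisfies $f_\sigma(w)\le(1-\theta)\bar v^\sigma_\sigma+2\theta$. Next,
\[
y^++\alpha\bar\Delta^\sigma=\frac1{|S|}\Big(w+(\theta-\alpha)\bar y^\sigma+(1-\alpha)\sum_{\sigma'\in S\setminus\{\sigma\}}\bar y^{\sigma'}\Big),
\]
and the right-hand side is a convex combination. All listed bounds exceed $3$ while the test is running, so
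\[
f_\sigma(y^++\alpha\bar\Delta^\sigma)\le(1-\alpha)\bar v_\sigma+2\alpha\le(1-\alpha/3)\bar v_\sigma .
\]
Since $f_\sigma\ge0$, we have $\|\nabla f_\sigma\|^2\le2Kf_\sigma$, and so $\sqrt{f_\sigma}$ is $\sqrt{K/2}$-Lipschitz. Lemma~\ref{lem:H} now yields
\[
\sqrt{f_\sigma(y^+)}\le(1-\alpha/6)\sqrt{\bar v_\sigma}+\alpha\sqrt3/12\le(1-\alpha/12)\sqrt{\bar v_\sigma}.
\]
As $\alpha\ge24\delta$, this proves $f_\sigma(y^+)\le e^{-4\delta}\bar v_\sigma$.

The entries of $\lambda(p)$ and $\lambda(p^\sigma)$ differ by a factor of at most $e^\delta$. Hence
\[
\langle\lambda(p),v(y_{p^\sigma})\rangle\le e^\delta\Psi(p^\sigma)\le e^{2\delta}\Psi(p).
\]
If some $\sigma$ lies outside $S$, then $\lambda_\sigma(p)=K^{-2}$. In that case another entry of $\lambda(p)$ equals one, so $\Psi(p)\ge3$. Using \eqref{eq:par} and $\delta\le1/24$, we get
\[
\langle\lambda(p),v(y^+)\rangle\le\big(e^{-2\delta}+2M/K\big)\Psi(p)\le e^{-\delta}\Psi(p).
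\]

The ratio $\Psi(p)/\|\lambda(p)\|_1$ starts at $5K$, never increases, and exceeds $3$ while the test is running. Since $\ln(5K/3)/\delta\le q$, at most $qG+1\le G^2$ rounds are started. Each has at most $mG$ complete scans, and $mG^3\le K^{3/4}$ by \eqref{eq:par}.
\end{proof}

\begin{lemma}\label{lem:report}
If $f^*\le1$, the test never reports $f^*>1$.
\end{lemma}

The proof of Lemma~\ref{lem:report} is given in Appendix~\ref{app:report}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemmas~\ref{lem:round} and~\ref{lem:report}, the test is correct and performs $O(K^{3/4}\ln K)$ scans. In one scan, at most $G$ queries have $a\le2/(K\theta)$. Since $E\le4\rho^2$ before the last query, there are at most $2\rho^2K\theta+1$ other queries. By \eqref{eq:par}, a scan thus makes at most $4K^{1/4}\theta$ queries. The whole test makes
\[
O(K\theta\ln K)=O\big(MK^{1-1/(8M)}\ln^2K\big)
\]
queries.

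For the original problem, maintain a number $b\le f^*$, a gap $g>0$, and a point $y$ with $f_\sigma(y)\le b+g$ for some $\sigma$. One query at $x_0$ provides these with $g=LR^2/2$. Strong convexity gives $\|y-x^*\|^2\le2g/\mu$. Therefore the functions
\[
u\mapsto\frac4g\Big(f_\sigma\big(y+\sqrt{2g/\mu}\;u\big)-b\Big)
\]
satisfy the assumptions of the level test. If the test returns a point, we replace $y$ by the corresponding point of the original space. If it reports $f^*>1$, we replace $b$ by $b+g/4$. In both cases we replace $g$ by $3g/4$. After $j$ tests, $\|y-x^*\|^2\le\kappa R^2(3/4)^j$. Hence $O(\ln(\kappa/\eps))$ tests suffice.
\end{proof}

Together, the two theorems determine when gradient descent is optimal.

\begin{corollary}\label{cor:thr}
Let $\kappa$ exceed a sufficiently large absolute constant, and let $\eps\le2^{-15}$. Then, with absolute implied constants,
\[
N_M(\kappa,\eps)=
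\begin{cases}
\Theta\big(\kappa\ln(1/\eps)\big),&\text{if }M\ge3\ln\kappa/\ln\ln\kappa,\\[2pt]
O\big(\kappa\ln(1/\eps)/\ln\kappa\big),&\text{if }M\le\ln\kappa/(40\ln\ln\kappa).
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case $M!\ge\kappa^2$, so Theorem~\ref{th:lower}(a) and \eqref{eq:gd} apply. In the second case $\kappa^{1/(8M)}\ge\ln^5\kappa$ and $M\le\ln\kappa$. Since $\ln(\kappa/\eps)\le\ln\kappa\,\ln(1/\eps)$, the claim follows from Theorem~\ref{th:upper}.
\end{proof}

\section{Discussion and comparison to other methods}\label{sec:disc}

\subsection{Relation to Nesterov's method on slowly varying functions}

Theorem~\ref{th:lower}(a) shows that the gradient descent guarantee of \cite{rog} is optimal up to a constant among deterministic methods, already for very few objectives. Parts (b) and (c) show that no deterministic method attains $C(M)\sqrt\kappa\log(1/\eps)$ for any $M\ge2$, whatever the constant $C(M)$.

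These bounds require the next index to be unpredictable. To see this, keep one copy of Nesterov's method for each objective. At each step, guess the next index and query the point requested by the corresponding copy. Every correct guess advances one copy, so $O(M\sqrt\kappa\ln(\kappa/\eps))$ correct guesses suffice. If the objective changes in at most a fraction $\alpha<1$ of the steps, then guessing the previous index costs only a further factor $O(1/(1-\alpha))$. A random guess costs a further factor $M$ in expectation, provided that the sequence is independent of the random choices. The latter observation is why our lower bounds are stated for deterministic methods.

\subsection{Relation to quadratic objectives}

The polynomial loss in Theorem~\ref{th:lower}(b) cannot be obtained from quadratics. The points requested by the $M$ copies above span an affine space of dimension at most $M-1$. Query $M(M-1)+1$ points of this space, chosen so that any $M$ of them span it. Some objective answers $M$ of these queries. If it is quadratic, its gradient is then known on the whole space, and its copy advances. Thus $O(M^3\sqrt\kappa\ln(\kappa/\eps))$ queries suffice under arbitrary switching.

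\subsection{Relation to other oracle models}

The lower bound of \cite{gui} chooses each answer subject only to inequalities between the query and the minimizer. In our model, all answers of one color must come from a single smooth convex function, and there are very few colors. In \cite{woo}, only the expected loss is assumed strongly convex, and the lower bound holds even if each sampled loss is revealed in full. Here any single objective determines $x^*$, so the difficulty comes entirely from first-order access. The accelerated method of \cite{lin} applies when the smooth pieces form one convex function, such as their maximum. Theorem~\ref{th:lower}(b) shows that the rate $\sqrt\kappa$ does not survive an arbitrary choice of the answering piece, even when all pieces share their minimizer.

\section{Conclusions and future work}\label{sec:concl}

For deterministic methods under arbitrary switching, two objectives with a common minimizer exclude the rate $\sqrt\kappa$, and ten exclude it by a power of $\kappa$. Acceleration disappears completely at $\Theta(\log\kappa/\log\log\kappa)$ objectives.

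The exact exponent for fixed $M$ remains open: our bounds on its distance from one differ by a factor of order $\log M$. In particular, we do not know whether two objectives force a polynomial loss. The method of Section~\ref{sec:upper} uses the revealed indices and exact Gaussian means over polyhedra. The lower bounds remain valid when the indices are hidden, but we leave open whether gradient descent can then be improved.

\appendices

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

\begin{proof}
Consider a method that makes $N$ queries and guarantees accuracy $\eps$. Put
\[
S=\lceil N/n\rceil+1,\qquad a=\frac1{2\beta},\qquad\nu=\frac2\kappa,\qquad\mu=\frac2{\kappa-1},\qquad L=\mu+2 .
\]
Condition (ii) with $m=1$ gives $c_1(0)\ge\eta+1$. Since $c_1(h)\le0$, we get $\|h\|\ge\eta+1$. Hence $\kappa>1$, $L/\mu=\kappa$, $\nu\|h\|^2\le\eta/6$ and $\nu\|h\|\le1$.

1) \emph{The functions.} For $w\in\RR^n$, let $\ell(w)=\nu\langle h,h-w\rangle$ and $\psi(w)=(\|w\|-\|h\|)_+$. Then
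\begin{equation}\label{eq:floor}
\ell(0)\le\eta/6,\qquad\ell(w)\le\nu\|h\|\big(2\|h\|+\psi(w)\big)\le\eta/3+\psi(w).
\end{equation}
Write $u\in\RR^{Sn}$ in blocks $(u^0,\dots,u^{S-1})$, and order its coordinates $(s,k)$ lexicographically. Define
\[
A_s(u)=\sum_{r<s}a^{2r}\ell(a^{-r}u^r),\qquad
\pi_{s,k}(u)=A_s(u)+a^{2s}\big(c_k(a^{-s}u^s)+\psi(a^{-s}u^s)\big).
\]
Let $\varphi_\sigma$ be the maximum of $A_S$ and of all pieces $\pi_{s,k}$ with $0\le s<S$ and $k$ of color $\sigma$. Let $g_\sigma$ be its envelope from Lemma~\ref{lem:moreau}.

Put $p=(a^sh)_{s<S}$, so that $A_S(u)=\nu\langle p,p-u\rangle$. Every piece satisfies $\pi_{s,k}(p)\le0=A_S(p)$. Thus $\varphi_\sigma(p)=0$ and $-\nu p\in\partial\varphi_\sigma(p)$. At the point $x^\circ=(1-1/\kappa)p$ we have $2(x^\circ-p)=-\nu p$, so the minimum in the envelope is attained at $p$. For every $\sigma$, this gives
\begin{equation}\label{eq:common}
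\nabla g_\sigma(x^\circ)=-\nu p=-\mu x^\circ,\qquad g_\sigma(x^\circ)=\|p\|^2/\kappa^2 .
\end{equation}

2) \emph{One new coordinate per query.} Let $x\in\RR^{Sn}$ vanish at position $(s,m)$ and at all later positions. We claim that, for some $\sigma$, the gradient $\nabla g_\sigma(x)$ vanishes at all positions after $(s,m)$.

Apply (ii) to $m$ and $a^{-s}x^s$ to obtain $k$, and let $\sigma$ be its color. Let $\Pi$ set all coordinates after $(s,m)$ to zero. Let $\tilde\varphi(u)$ be the maximum of $\pi_{r,j}(\Pi u)$ over all $(r,j)\le(s,m)$ with $j$ of color $\sigma$. In these pieces, $\Pi$ affects only the term $\psi$ and cannot increase it. So $\tilde\varphi\le\varphi_\sigma$.

Let $u$ minimize $\tilde\varphi(u)+\|u-x\|^2$. Then $\Pi u=u$. The function $\tilde\varphi$ is $2a^s$-Lipschitz in block $s$, so the optimality condition gives $\|u^s-x^s\|\le a^s$. By (ii), the point $w=a^{-s}u^s$ satisfies $c_k(w)\ge\eta$, and $c_k(w)\ge c_j(w)$ for all $j>m$ of color $\sigma$. Hence $\pi_{s,k}(u)\ge\pi_{s,j}(u)$ for these $j$.

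The blocks of $u$ after $s$ vanish. By \eqref{eq:floor}, the value at $u$ of $A_S$, and of every piece from a later block, is at most
\[
A_s(u)+a^{2s}\Big(\frac\eta3+\psi(w)+\frac\eta6\sum_{r\ge1}a^{2r}+a^2\beta\eta\Big)
\le A_s(u)+a^{2s}\big(\eta+\psi(w)\big)\le\pi_{s,k}(u).
\]
Therefore $\varphi_\sigma(u)=\tilde\varphi(u)$, and $u$ also minimizes $\varphi_\sigma(\cdot)+\|\cdot-x\|^2$. So $\nabla g_\sigma(x)=2(x-u)$, which proves the claim.

3) \emph{The resisting oracle.} We use the standard rotation argument \cite{ny,car}. Let $d=Sn+N+1$. For a matrix $U\in\RR^{d\times Sn}$ with orthonormal columns, define
\[
f_\sigma(x)=\frac\mu2\|x\|^2+g_\sigma(U^Tx).
\]
By Lemma~\ref{lem:moreau} and \eqref{eq:common}, Assumption~\ref{as:main} holds with $x^*=Ux^\circ$. Take $x_0=0$ and $R=\|x^\circ\|$.

When the query $x_t$ arrives, choose column $t$ of $U$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. All later columns will also be orthogonal to $x_t$. So $U^Tx_t$ is already determined, and it vanishes from position $t$ on. Step~2 provides an index $\sigma_t$ for which the answer involves only the first $t$ columns. After the method returns $\hat x$, choose the remaining columns orthogonal to $\hat x$ and to all queries. The method is deterministic, so the resulting fixed family and fixed sequence $(\sigma_t)$ reproduce this run.

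Since $N\le(S-1)n$, the last block of $U^T\hat x$ is zero. As $\|p\|\le2\|h\|$, we obtain
\[
\eps\ge\frac{\|\hat x-x^*\|}{R}\ge\frac{a^{S-1}\|h\|}{\|p\|}\ge a^{S}\ge a^{N/n+2}.
\]
Thus $N\ge n\big(\ln(1/\eps)/\ln(2\beta)-2\big)$. For $\eps\le(2\beta)^{-3}$ this implies the stated bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:report}}\label{app:report}

\begin{proof}
If $f^*\le1$, every set $\{\ell\le1\}$ contains $x^*$ and is therefore nonempty. It remains to bound $\|c\|$ and the number of aborted scans.

Consider an aborted scan with matrix $H'$ and final displacement $\Delta=z-c$. Each projection decreases $|x^*-z|_{H'}^2$ by at least $a$, so $|x^*-z|_{H'}^2\le|x^*-c|_{H'}^2-E$. Expanding the square gives
\[
2\langle H'^{-1}\Delta,x^*-c\rangle\ge|\Delta|_{H'}^2+E>4\rho^2 .
\]
In particular $\Delta\ne0$. The middle expression is at least both $4\rho^2$ and $|\Delta|_{H'}^2$, so it is at least their geometric mean. Hence
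\begin{equation}\label{eq:margin}
\langle H'^{-1}\Delta,x^*-c\rangle\ge\rho\,|\Delta|_{H'} .
\end{equation}

Now consider any moment of the test, with current objects $\mathcal P$ and $H$, after $A$ aborted and $J$ complete scans. The stopping rule gives $A\le5/\zeta^2+1\le K^2/2$, and Lemma~\ref{lem:round} gives $J\le K^{3/4}$.

Let $\gamma^*=\mathcal N(x^*,\zeta^2H)$. For each aborted scan we have $H\preceq H'$. So under $\gamma^*$, the variance of $\langle H'^{-1}\Delta,x\rangle$ is at most $\zeta^2|\Delta|_{H'}^2$. By \eqref{eq:margin}, the corresponding constraint of $\mathcal P$ is violated with probability at most $e^{-\rho^2/(2\zeta^2)}=K^{-2}$. It follows that $\gamma^*(\mathcal P)\ge1/2$.

By Lemma~\ref{lem:H}, the relative entropy satisfies
\[
\operatorname{KL}(\gamma^*\,\|\,\gamma)=\frac{\|x^*\|^2}{2\zeta^2}+\frac{\operatorname{tr}H-d-\ln\det H}{2}\le\frac1{2\zeta^2}+\frac J2\ln\frac{10}9 .
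\]
The data processing inequality gives $\operatorname{KL}(\gamma^*\,\|\,\gamma)\ge\gamma^*(\mathcal P)\ln(1/\gamma(\mathcal P))-\ln2$. Since $1/\zeta^2=4K^{3/4}\ln K$, we conclude that
\begin{equation}\label{eq:mass}
\ln\frac1{\gamma(\mathcal P)}\le\frac1{\zeta^2}+J\ln\frac{10}9+2\ln2\le\frac2{\zeta^2}.
\end{equation}

By Lemma~\ref{lem:grun}, every aborted scan multiplies $\gamma(\mathcal P)$ by at most $1-1/e<e^{-2/5}$. So \eqref{eq:mass} gives $A\le5/\zeta^2$.

Finally, let $c$ be the mean of $\gamma$ conditioned on $\mathcal P$. Jensen's inequality gives
\[
e^{\|c\|^2/\zeta^2}\le\frac1{\gamma(\mathcal P)}\int e^{\langle c,x\rangle/\zeta^2}\,d\gamma(x)=\frac{e^{\|c\|^2/(2\zeta^2)}}{\gamma(\mathcal P)} .
\]
Together with \eqref{eq:mass}, this yields $\|c\|\le2$. Thus none of the three conditions for reporting $f^*>1$ occurs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{rog} A.~Rogozin, C.~A. Uribe, A.~Gasnikov, N.~Malkovsky, and A.~Nedi\'c, ``Optimal distributed convex optimization on slowly time-varying graphs,'' arXiv:1805.06045, 2018.

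\bibitem{sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{kov} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' arXiv:2106.04469, 2021.

\bibitem{met} D.~Metelev, A.~Beznosikov, A.~Rogozin, A.~Gasnikov, and A.~Proskurnikov, ``Decentralized optimization over slowly time-varying graphs: Algorithms and lower bounds,'' arXiv:2307.12562, 2023.

\bibitem{dvi} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and A.~Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.

\bibitem{gui} C.~Guille-Escuret, B.~Goujaud, A.~Ibrahim, and I.~Mitliagkas, ``Gradient descent is optimal under lower restricted secant inequality and upper error bound,'' arXiv:2203.00342, 2022.

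\bibitem{woo} B.~Woodworth and N.~Srebro, ``An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning,'' arXiv:2106.02720, 2021.

\bibitem{lin} Z.~Lin and Z.~Zhang, ``Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization,'' arXiv:2601.14680, 2026.

\bibitem{bau} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{lov} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol.~30, pp.~307--358, 2007.

\bibitem{nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{ny} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{guz} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{Journal of Complexity}, vol.~31, pp.~1--14, 2015.

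\bibitem{fen} P.~M. Fenwick, ``A new data structure for cumulative frequency tables,'' \emph{Software: Practice and Experience}, vol.~24, pp.~327--336, 1994.

\bibitem{lnn} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov, ``New variants of bundle methods,'' \emph{Mathematical Programming}, vol.~69, pp.~111--147, 1995.

\bibitem{lan} G.~Lan, ``Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization,'' \emph{Mathematical Programming}, vol.~149, pp.~1--45, 2015.

\bibitem{shor} N.~Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{car} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, pp.~71--120, 2020.

\end{thebibliography}

\end{document}
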